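# Universally Optimal Explanation Views for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explanation view describes a prediction of a graph neural network (GNN) in two tiers: a consistent and counterfactual subgraph, and a short summary through which that subgraph can be queried. We determine on which sparse graphs such descriptions exist and what they cost. The answer is one parameter, $\kappa=\kappa(G,\varepsilon)$, the smallest component size that can be reached by deleting $\varepsilon n$ of the $n$ nodes.

**(1)** Take any mean-pooled GNN on which single nodes have bounded effect. If an explanation with a margin exists, then some explanation is described by $O(1)$ bits, consists of patterns with at most $\kappa$ nodes, and answers a membership query by reading at most $\kappa$ nodes.

**(2)** No representation does better, on any sparse graph. There is one GNN for which $r$ summary bits and $q$ probes per query require $(r+1)(q+1)=\Omega(\kappa)$. If $q\ll\kappa$, the summary needs $n/\mathrm{poly}(q)$ bits.

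**(3)** The memory needed to generate views from a node stream is also $\Theta(\kappa)$, up to an additive $O(\log n)$.

The bounds are unconditional, and they match up to a polynomial change in the accuracy $\varepsilon$. With constantly many probes, explanations therefore compress to constant size on hyperfinite graph classes, and need linear size on every other sparse class.

## 1 Introduction

A subgraph explains a GNN prediction if it receives the predicted label on its own and its removal changes that label. Chen et al. [5] observed that such a subgraph may be too large to inspect, and proposed *explanation views*, which add an upper tier of small patterns. Their system GVEX aims at explanations that are concise, queryable, model-agnostic and computable from a node stream.

The approximation ratios stated in [5] concern an influence score. They do not say whether an explanation will be found, or whether any explanation has a short summary. This leaves two questions open. *When can a GNN be explained concisely and queryably? Could some other representation succeed where views fail?*

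**Example 1.1.** A GNN labels a large sensor network as faulty. It averages over all nodes, so a constant fraction of the sensors must be removed to change the label decisively. An analyst wants to keep a short description of such a set, and to decide whether a given sensor belongs to it from a few readings. If the network is a grid, our results give a description and a query cost that are independent of its size. If it is an expander, some GNN forces the analyst to store a constant number of bits per sensor. Most graphs are neither, and we give the answer for each of them.

**Contributions.**

**(1)** We introduce *two-tier schemes*, a cost model that includes pattern views, stored masks and learned explainers (§3.1).

**(2)** We prove lower bounds for all such schemes on every graph of bounded average degree (Theorem 3.3). The main tool is a structural result: a graph that cannot be cut into small pieces hosts an overdetermined, expanding system of parity checks, with short routes and low congestion (Lemma 3.1).

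**(3)** We construct views that meet these bounds while treating the GNN as a black box (Theorem 4.1). We also prove matching bounds for node streams (Theorem 5.1).

**(4)** We deduce that views are optimal graph by graph, and obtain a dichotomy for graph classes (§6).

**Related Work.**

*Explanation of GNNs.* GNNExplainer [23] optimizes a mask, and PGExplainer [16] trains a network to produce one. The closest theory is that of Sandrock, Gärtner and Malhotra [21]. They prove hardness of several explanation problems for a fixed GNN, and tractability on bounded treewidth for GNNs with bounded aggregation. Their results concern the time needed to find an explanation. Ours concern whether any explanation has a short, queryable description.

*Hyperfiniteness.* Cutting a graph into small pieces goes back to Lipton and Tarjan [15]. Classes that allow it are called hyperfinite [7]. This is a known sufficient condition for constant-query algorithms [12, 19], and related conditions give approximation schemes [20]. Our upper bound combines this idea with Blackwell's approachability argument [3].

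*Lower bounds.* Expanding parity systems are a standard source of query lower bounds [2, 4]; see [8, 24] for recent query and sensitivity bounds for constraint problems. These works construct their own hard graphs, whereas our graph is given. In this respect we follow Marx's embedding approach to treewidth [17] and the notion of universal optimality [11]. Passing to expander subgraphs would lose factors that grow with $n$ [18].

The nearest relatives of Lemma 3.1 are Bartholdi's locally injective linear maps on non-amenable groups [1] and Kun's large-girth Lipschitz subgraphs of expanders [14]. Our lemma applies to every finite sparse graph, gives expansion up to a scale linear in $\kappa$, and has overhead polynomial in $1/\varepsilon$. Other borrowed techniques are credited where they are used.

## 2 Preliminaries

### 2.1 Graphs and Graph Neural Networks

**Graphs.** Let $G=(V,E)$ be an undirected graph with $n\ge2$ nodes. An *input* $X$ assigns a feature vector to each node. The *fragment size* $\kappa(G,\varepsilon)$ is the least $K\geq1$ such that deleting some set of at most $\varepsilon n$ nodes leaves components of at most $K$ nodes. A class of graphs is *hyperfinite* if $\kappa(\cdot,\varepsilon)$ is bounded on it for every $\varepsilon>0$.

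**GNNs.** A GNN $\mathcal M$ computes an embedding in $[-1,1]^D$ for each node, averages the embeddings, and applies a head $\psi$ that returns a label. For $U\subseteq V$, let $\Phi(U)$ be the sum of the embeddings when $\mathcal M$ runs on the induced subgraph $G[U]$. Put $\Phi(\emptyset)=0$, and for nonempty $U$ write
$$\mu(U)=\Phi(U)/|U|,\qquad \mathcal M(U)=\psi(\mu(U)).$$

Our upper bounds allow any $\psi$, and any architecture in which the embedding of a node is determined by its connected component. Our lower bounds use ordinary message passing, $h_v\leftarrow\phi_j\big(h_v,\sum_{w\in N(v)}h_w\big)$, with ReLU networks $\phi_j$.

An input is *$\Lambda$-smooth* if $\|\Phi(U)-\Phi(U\setminus\{v\})\|_\infty\le\Lambda$ whenever $v\in U\subseteq V$. For a $k$-layer message-passing network on a graph of maximum degree $\Delta\ge2$, every input is $2\Delta^{k+2}$-smooth.

### 2.2 Explanation Views

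A *configuration* $\mathcal C=(l,[b,u],\gamma,\Lambda)$ specifies a label, a size range $[b,u]\subseteq[0,1]$, a margin $\gamma\in(0,\frac12]$ and a bound $\Lambda\ge1$.

**Explanations.** Suppose $\mathcal M(V)=l$. Following [5], a nonempty set $S\subsetneq V$ is an *explanation* if

- $\mathcal M(S)=l$ (it is consistent),
- $\mathcal M(V\setminus S)\ne l$ (it is counterfactual), and
- $b\le|S|/n\le u$.

It *has margin $\gamma$* if these conditions survive any change of at most $\gamma$ in $|S|/n$ and in each coordinate of $\mu(S)$ and $\mu(V\setminus S)$. An input is *admissible* if it is $\Lambda$-smooth and has an explanation with margin $\gamma$.

**Views.** An *explanation view* is an explanation $S$ together with a set of connected patterns whose induced matches cover $S$. In our views the patterns are the components of $G[S]$ up to isomorphism, so they also cover every edge.

**Remark.** Smoothness gives $\|\mu(V)-\mu(V\setminus S)\|_\infty\le(\Lambda+1)|S|/n$. Any set that is counterfactual with a margin therefore has $\Omega(n)$ nodes. Conciseness has to come from the upper tier.

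## 3 The Cost of View-based Explanation

### 3.1 Cost Measures

Fix $G$, $\mathcal M$ and $\mathcal C$. An *$(r,q)$-scheme* specifies a decision tree for each *summary* $\sigma\in\{0,1\}^r$ and each node $v$. The tree adaptively reads the features of at most $q$ nodes, anywhere in $G$, and accepts or rejects $v$. Let $S_\sigma(X)$ be the set of accepted nodes.

The scheme *explains* $X$ if $S_\sigma(X)$ is an explanation for some $\sigma$. The summary may thus depend on the whole input, and computation is free. The model includes the following representations, where $\Delta\geq 2$ is the maximum degree.

| Representation | Summary bits $r$ | Probes $q$ |
|---|---|---|
| Stored node mask | $n$ | $0$ |
| All matches of patterns with at most $k$ nodes | length of the pattern list | at most $\Delta^k$ |
| $k$-layer explainer network | length of its input-specific weights and thresholds | at most $\Delta^{k+2}$ |

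### 3.2 The View Compression Problem

A scheme is *complete* if it explains every admissible input. A randomized scheme is a distribution over $(r,q)$-schemes. It is complete if it explains each admissible input with probability at least $\frac12$.

**Problem 1.** Given $G$, $\mathcal M$ and $\mathcal C$, for which $(r,q)$ is there a complete scheme? In particular, what is the least *cost* $(r+1)(q+1)$?

### 3.3 Hardness and Properties

Fix $d\ge1$ and $0<\varepsilon\le\frac12$. We call a quantity *polynomial* if it depends only on $d$ and $\varepsilon$ and is at most $(d/\varepsilon)^{O(1)}$.

**Embedding parity checks.** A *$t$-tripod* consists of three distinct *terminals* and at most $3t$ other nodes called *relays*. One relay is the *root*. Every node of the tripod is joined to the root by a path of length at most $t$ whose other nodes are relays. For a set $T$ of tripods, let $\mathrm{odd}(T)$ be the set of nodes that are terminals of an odd number of them.

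**Lemma 3.1.** *There are polynomial integers $t,\lambda,\Delta,\beta_0$ with the following property. Let $G$ have average degree at most $d$, and suppose $L:=\lfloor\kappa(G,\varepsilon)/\beta_0\rfloor\ge2$. Then there are a set $Y\subseteq V$ and a family $F$ of $m=100n$ $t$-tripods such that:*

- **(T1)** *$|Y|\le n/20$, every terminal lies in $Y$, and no relay lies in $Y$;*
- **(T2)** *every node of a tripod has degree at most $\Delta$ and lies in at most $\lambda$ tripods;*
- **(T3)** *$|\mathrm{odd}(T)|\ge|T|/2$ for every $T\subseteq F$ with $|T|\le L$.*

**Proof sketch.** Removing poorly expanding sets leaves a core in which all sets smaller than $\kappa$ expand. We build each tripod from three short random walks in this core. A violation of (T3) needs many more collisions of endpoints than a spanning tree has edges, and small-set expansion makes the extra collisions unlikely. The full proof is in Appendix A.1.

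Let $H\in\mathbb F_2^{F\times Y}$ be the incidence matrix between tripods and terminals. For $y\in\mathbb F_2^F$ and $x\in\mathbb F_2^Y$, let $\mathrm{val}(y,x)$ be the fraction of tripods $c$ with $(Hx)_c=y_c$. The next lemma, proved in Appendix A.2, turns explanations into approximate solutions of $Hx=y$.

**Lemma 3.2.** *There are a GNN $\mathcal M^*$ and a configuration $\mathcal C^*$, depending only on $d$ and $\varepsilon$, with $D=\Lambda=1$ and with polynomial network size, feature length and $1/\gamma$, such that the following holds. For each graph of Lemma 3.1 there are $1$-smooth binary inputs $X_y$, $y\in\mathbb F_2^F$. Each bit $y_c$ is stored at the root of $c$, the other features do not depend on $y$, and:*

1. *every explanation $S$ of $X_y$ satisfies $\mathrm{val}(y,\mathbf 1_{S\cap Y})\ge0.72$;*
2. *if $\mathrm{val}(y,0)\le0.6$, then $\mathcal M^*(V)=l$;*
3. *if $\mathrm{val}(y,0)\le0.6$ and $\mathrm{val}(y,z)\ge0.9$ for some $z$, then $X_y$ is admissible.*

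**Hardness on every graph.** The following is our main result.

**Theorem 3.3.** *There are a polynomial $\beta$ and an exponent $\zeta=O(\log^2(d/\varepsilon))$ such that the following holds for every graph $G$ of average degree at most $d$. Every complete $(r,q)$-scheme for $(G,\mathcal M^*,\mathcal C^*)$, deterministic or randomized, satisfies:*

1. $(r+1)(q+1)\ge\kappa(G,\varepsilon)/\beta$;
2. *if $q+1<\kappa(G,\varepsilon)/\beta$, then $r+1\ge n/(q+2)^{\zeta}$.*

**Proof sketch.** Take $y=Hz$ for a random $z$. By (T3), any $L$ bits of $y$ look uniform, and a uniform $y$ has no approximate solution. A moment bound and a union bound over summaries give (1). For (2) we need moments of order far above $L$. We reveal the part of $z$ exposed so far, and use (T3) to show that this helps only within distance $O(\log(\lambda(q+1)))$ of the revealed nodes. The full proof is in Appendix A.3.

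The obstruction is not one of running time. On these hard inputs, Gaussian elimination finds an explanation.

**Profiles.** We now turn to the property behind the upper bounds. The *profile* of $S$ is
$$\pi(S)=\tfrac1n\big(|S|,\Phi(S),\Phi(V\setminus S)\big)\in[-1,1]^{D'},\qquad D'=2D+1 .$$
Call a vector $(\theta,a,a')$ *valid* if $0<\theta<1$, $b\le\theta\le u$, $\psi(a/\theta)=l$ and $\psi(a'/(1-\theta))\ne l$. When $\mathcal M(V)=l$, a set is an explanation exactly when its profile is valid. Distances between profiles are in the $\ell_\infty$ norm. Put $\alpha=\gamma^2/20$.

**Lemma 3.4.** *If $S^*$ is an explanation with margin $\gamma$, then every vector within $5\alpha$ of $\pi(S^*)$ is valid.*

**Proof.** Let $\pi(S^*)=(\theta,a,a')$, and let $(\tilde\theta,\tilde a,\tilde a')$ be within $5\alpha=\gamma^2/4$ of it. Then $\tilde\theta\in[b,u]$, and both $\tilde\theta$ and $1-\tilde\theta$ are at least $\gamma/2$. Since $\|a/\theta\|_\infty\le1$,
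$$\Big\|\frac{\tilde a}{\tilde\theta}-\frac a\theta\Big\|_\infty\le\frac{\|\tilde a-a\|_\infty+|\theta-\tilde\theta|}{\tilde\theta}\le\gamma .$$
The same estimate holds for the complement. ∎

## 4 Generating Optimal Explanation Views

**Theorem 4.1.** *Let $G$, $\mathcal M$ and $\mathcal C$ be arbitrary, and let $K=\kappa\big(G,\gamma^2/(20\Lambda)\big)$. There is a complete $(r,K)$-scheme with*
$$r=O\big(D^2\gamma^{-4}\log(D/\gamma)\big).$$
*On each admissible input it yields an explanation view whose patterns have at most $K$ nodes. The explanation has at most $\alpha n$ more nodes than a smallest explanation with margin $\gamma$.*

**Pieces and groups.** Fix a set $Z$ of at most $\alpha n/\Lambda$ nodes such that the components of $G-Z$, called *pieces*, have at most $K$ nodes. The set $Z$ does not depend on the features, and we treat it as an index built once for $G$. For a piece $P$ and $T\subseteq P$, and for $S\subseteq V$, put
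$$w(P,T)=\big(|T|,\Phi(T),\Phi(P\setminus T)\big),\qquad \hat\pi(S)=\frac1n\sum_P w(P,S\cap P).$$
Embeddings depend only on components, so $n\hat\pi(S)=\big(|S\setminus Z|,\Phi(S\setminus Z),\Phi(V\setminus(S\cup Z))\big)$. On smooth inputs this gives
$$\|\hat\pi(S)-\pi(S)\|_\infty\le\alpha\quad\text{for all }S\subseteq V.\tag{1}$$

Let $\delta=\alpha^2/(48D')$. A piece with more than $\delta n$ nodes is *large* and forms its own group. Pack the other pieces into groups called *batches*, closing a batch once it has at least $\delta n$ nodes. There are at most $1/\delta+1$ groups, and each batch has at most $2\delta n$ nodes.

**Summaries.** Let $\tau=1/\lceil4/(\alpha\delta)\rceil$. A summary $\sigma$ assigns to each group a vector $g\in\tau\mathbb Z^{D'}\cap[-2,2]^{D'}$, which takes $r$ bits as stated. Each piece chooses a subset using the vector of its group, with ties broken in a fixed order:

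- a large piece $P$ chooses $T\subseteq P$ to minimize $\|w(P,T)/n-g\|_\infty$;
- a piece $P$ in a batch treats $g$ as a price, and chooses $T\subseteq P$ to minimize $\langle g,w(P,T)\rangle$.

Let $S_\sigma$ be the union of the chosen subsets. Whether $v\in S_\sigma$ is decided by reading the piece of $v$, and every component of $G[S_\sigma]$ lies in one piece. The next lemma, proved in Appendix A.4, shows that these few vectors can imitate any set.

**Lemma 4.2.** *For every input and every $S^*\subseteq V$, some summary $\sigma$ satisfies $\|\hat\pi(S_\sigma)-\hat\pi(S^*)\|_\infty\le\alpha$.*

**Algorithm PriceView.**

1. Run $\mathcal M$ on every subset of every piece to obtain the vectors $w(P,T)$.
2. For every summary $\sigma$, form $S_\sigma$ and test by inference whether it is an explanation.
3. Return a smallest $S_\sigma$ that passes, with $\sigma$ and the components of $G[S_\sigma]$. If none passes, return $\emptyset$.

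**Correctness.** Let $S^*$ be a smallest explanation with margin $\gamma$, and take $\sigma$ from Lemma 4.2. Applying (1) twice shows that $\pi(S_\sigma)$ is within $3\alpha$ of $\pi(S^*)$. By Lemma 3.4, $S_\sigma$ is an explanation. Since $S_\sigma$ avoids $Z$, the first coordinate in Lemma 4.2 gives $|S_\sigma|\le|S^*|+\alpha n$. This proves Theorem 4.1. ∎

**Time Cost.** Given $Z$, the algorithm makes at most $2^Kn$ inference calls on graphs with at most $K$ nodes, and $O(2^r)$ calls on larger subgraphs. It uses $2^{O(K+r)}n$ further arithmetic operations. It needs only the pooled embeddings and labels that $\mathcal M$ returns.

## 5 Streaming-based Generation

A streaming algorithm knows $G$, $\mathcal M$ and $\mathcal C$. It reads the node features in an order that is independent of the input and the same in every pass, and it keeps $s$ bits between nodes. It *detects explanations* if, with probability at least $\frac23$:

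- it accepts each admissible input, and
- it rejects each $\Lambda$-smooth input that has label $l$ and no explanation.

**Theorem 5.1.**

1. *Let $K$ and $r$ be as in Theorem 4.1, and let features have $f$ bits. In any node order, one pass and $O\big(r\gamma^{-4}(Kf+\log n)\big)$ bits suffice to detect explanations and, on acceptance, to output the summary of one.*
2. *Let $G$ have average degree at most $d$. In every node order, a $p$-pass algorithm that detects explanations for $(\mathcal M^*,\mathcal C^*)$ satisfies $ps+\log_2n\ge\kappa(G,\varepsilon)/\beta$.*

**Algorithm.** Before the stream starts, sample $N=O(r/\alpha^2)$ nodes independently and uniformly. During the stream, store the features of their pieces. Afterwards, estimate each $\hat\pi(S_\sigma)$ by averaging $w(P,S_\sigma\cap P)/|P|$ over the samples. Here $P$ is the piece of the sampled node, and a sample in $Z$ contributes zero. Accept and output $\sigma$ if all vectors within $2\alpha$ of its estimate are valid. Reject if there is no such $\sigma$.

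**Analysis.** The estimates are unbiased averages of vectors in $[-1,1]^{D'}$. By Hoeffding's inequality, they are all accurate to $\alpha$ except with probability $2^{r+1}D'e^{-N\alpha^2/2}\le\frac13$. Assume that they are.

By (1), each $\pi(S_\sigma)$ is within $2\alpha$ of its estimate, so any output summary describes an explanation. On an admissible input, the summary of Lemma 4.2 has an estimate within $3\alpha$ of $\pi(S^*)$, so it passes the test by Lemma 3.4. This proves part 1. Part 2 is proved in Appendix A.5.

## 6 Consequences and Case Studies

For $a\ge2$, let $\mathrm{cost}(G,a)$ be the least cost of a complete scheme on $G$, in the worst case over GNNs and configurations with $D,\Lambda,1/\gamma\le a$. Theorems 3.3 and 4.1 immediately give the following.

**Corollary 6.1 (Universal optimality).** *For every graph $G$ and every $a\geq2$, explanation views achieve*
$$\mathrm{cost}(G,a)\le a^{O(1)}\,\kappa\big(G,1/(20a^3)\big).$$
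*Conversely, for some $a=(d/\varepsilon)^{O(1)}$, every graph $G$ of average degree at most $d$ has*
$$\mathrm{cost}(G,a)\ge\kappa(G,\varepsilon)/a.$$

Thus, if some representation explains all GNNs on a sparse graph cheaply, then views with small patterns do so too, at a polynomially larger margin.

**Corollary 6.2 (Dichotomy).** *Let $\mathcal G$ be a class of graphs of bounded average degree.*

1. *If $\mathcal G$ is hyperfinite, then every GNN and configuration admit complete schemes on $\mathcal G$ with $r,q=O(1)$. For a finite feature alphabet, one finite set of patterns serves all of $\mathcal G$.*
2. *Otherwise there are one GNN and one configuration such that, for every fixed $q$, complete schemes need $r=\Omega(n)$ on infinitely many graphs of $\mathcal G$.*

**Proof.** Part 1 follows from Theorem 4.1, since there are finitely many patterns with at most $K$ nodes. For part 2, fix $\varepsilon\le\frac12$ such that $\kappa(\cdot,\varepsilon)$ is unbounded on $\mathcal G$. Apply Theorem 3.3(2) to the graphs with $\kappa>\beta(q+1)$. ∎

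**Planar graphs.** Here $\kappa=O(\varepsilon^{-2})$ [15], so patterns with $O(\Lambda^2\gamma^{-4})$ nodes suffice at every graph size.

**Expanders.** Bounded-degree expanders have $\kappa=\Omega(n)$ for small $\varepsilon$. Single-pass view generation then needs linear memory, even in the most favorable node order.

**Learned explainers.** On any bounded-degree class that is not hyperfinite, an explainer network of fixed depth needs $\Omega(n)$ bits of input-specific parameters to explain $\mathcal M^*$. This holds regardless of its width, its training and its positional encodings.

## 7 Conclusion

Fragment size governs the description length, query cost and streaming memory of GNN explanations on every sparse graph, and explanation views attain the optimum.

The optimality is per graph, in the worst case over networks and features. The upper and lower bounds evaluate $\kappa$ at polynomially related accuracies, and the polynomials are large. The upper bounds assume a margin, smooth inputs and an index for the topology. They cover mean pooling, but not the max pooling used in the experiments of [5]. The network $\mathcal M^*$ is constructed, and we make no claim about how often trained networks behave like it.

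## References

[1] L. Bartholdi, with an appendix by D. Kielak. Amenability of groups is characterized by Myhill's theorem. *J. Eur. Math. Soc.*, 2019.

[2] E. Ben-Sasson, P. Harsha, S. Raskhodnikova. Some 3CNF properties are hard to test. *SIAM J. Comput.*, 2005.

[3] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[4] A. Bogdanov, K. Obata, L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. *FOCS*, 2002.

[5] T. Chen, D. Qiu, Y. Wu, A. Khan, X. Ke, Y. Gao. View-based explanations for graph neural networks. *Proc. ACM Manag. Data* 2(1), 2024.

[6] S. Coretti, Y. Dodis, S. Guo, J. Steinberger. Random oracles and non-uniformity. *EUROCRYPT*, 2018.

[7] G. Elek. The combinatorial cost. *Enseign. Math.*, 2007.

[8] Y. Fei. Unbounded-width CSPs are untestable in a sublinear number of queries. arXiv:2510.27012.

[9] M. Forbes, Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. *FOCS*, 2018.

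[10] S. Goel, R. Montenegro, P. Tetali. Mixing time bounds via the spectral profile. *Electron. J. Probab.*, 2006.

[11] B. Haeupler, D. Wajc, G. Zuzic. Universally-optimal distributed algorithms for known topologies. *STOC*, 2021.

[12] A. Hassidim, J. Kelner, H. Nguyen, K. Onak. Local graph partitions for approximation and testing. *FOCS*, 2009.

[13] R. Impagliazzo, V. Kabanets. Constructive proofs of concentration bounds. *RANDOM*, 2010.

[14] G. Kun. Expanders have a spanning Lipschitz subgraph with large girth. arXiv:1303.4982.

[15] R. Lipton, R. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.*, 1980.

[16] D. Luo et al. Parameterized explainer for graph neural network. *NeurIPS*, 2020.

[17] D. Marx. Can you beat treewidth? *Theory of Computing*, 2010.

[18] G. Moshkovitz, A. Shapira. Decomposing a graph into expanding subgraphs. *Random Structures & Algorithms*, 2018.

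[19] I. Newman, C. Sohler. Every property of hyperfinite graphs is testable. *SIAM J. Comput.*, 2013.

[20] M. Romero, M. Wrochna, S. Živný. Treewidth-pliability and PTAS for Max-CSPs. *SODA*, 2021.

[21] C. Sandrock, T. Gärtner, S. Malhotra. On the computational complexity of explaining graph neural networks. arXiv:2612.18457.

[22] D. Unruh. Random oracles and auxiliary input. *CRYPTO*, 2007.

[23] R. Ying et al. GNNExplainer: Generating explanations for graph neural networks. *NeurIPS*, 2019.

[24] Y. Yoshida, Z. Zhang. Sensitivity lower bounds via locally testable codes. arXiv:2606.31657.

## A Appendix: Proofs

### A.1 Proof of Lemma 3.1

**Parameters.** Let $\Delta=\lceil4d/\varepsilon\rceil$. For an integer $t\geq1$, put
$$\rho=\frac1{100t},\qquad B=\Big\lceil\frac{1600}{\varepsilon\rho^3}\Big\rceil,\qquad\eta=\frac1{10^8B^3}.$$
Since $\ln(1/\eta)=O(\log(t/\varepsilon))$, there is a polynomial $t$ with $t\ge256\Delta^2\varepsilon^{-2}\ln(1/\eta)$. Fix it, and set
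$$\lambda=90B(t+1)^2+1,\qquad\beta_0=8/\eta^2 .$$
In this proof let $K=\kappa(G,\varepsilon)-1$. Then $L\le\eta^2K/4$ and $n\ge2\beta_0\ge200$.

**(1) An expanding core.** Let $Z$ be the set of nodes of degree above $\Delta$, so $|Z|\le\varepsilon n/4$. Let $W=V\setminus Z$. While some nonempty $A\subseteq W$ with $|A|\le K$ has at most $\varepsilon|A|/4$ neighbors in $W\setminus A$, move those neighbors from $W$ to $Z$ and delete $A$ from $W$.

At the end $|Z|\le\varepsilon n/2$, and the components of $G-(Z\cup W)$ have at most $K<\kappa(G,\varepsilon)$ nodes. Hence $|W|>\varepsilon n/2$. Moreover, every $A\subseteq W$ with $|A|\le K$ has at least $\varepsilon|A|/4$ edges to $W\setminus A$.

**(2) Short walks spread small sets.** We use the spectral profile argument [10]. Let $Q_1=I-\mathcal L/(2\Delta)$, where $\mathcal L$ is the Laplacian of $G[W]$. This matrix is symmetric and stochastic, with eigenvalues in $[0,1]$. Let $Q=Q_1^t$. We claim that
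$$\|Q\mathbf 1_A\|_2^2\le\eta^2|A|\quad\text{for all }A\subseteq W\text{ with }|A|\le L.\tag{2}$$

Write $\mathcal E(f)=\sum_{vw}(f(v)-f(w))^2$, summed over the edges of $G[W]$. Let $g\ge0$ be supported on at most $K$ nodes. Integrating over the level sets of $g^2$, and then applying Cauchy–Schwarz, gives
$$\frac\varepsilon4\|g\|_2^2\le\sum_{vw}|g(v)^2-g(w)^2|\le\sqrt{2\Delta\,\mathcal E(g)}\;\|g\|_2 .$$
Thus $\mathcal E(g)\ge\varepsilon^2\|g\|_2^2/(32\Delta)$.

Now let $f\ge0$ satisfy $\|f\|_2^2\ge4\|f\|_1^2/K$, and put $g=\max(f-\|f\|_1/K,\,0)$. This $g$ is supported on at most $K$ nodes. It satisfies $\mathcal E(g)\le\mathcal E(f)$ and
$$\|g\|_2^2\ge\|f\|_2^2-2\|f\|_1^2/K\ge\|f\|_2^2/2 .$$
Therefore
$$\|Q_1f\|_2^2\le\langle f,Q_1f\rangle=\|f\|_2^2-\frac{\mathcal E(f)}{2\Delta}\le\Big(1-\frac{\varepsilon^2}{128\Delta^2}\Big)\|f\|_2^2 .$$
The matrix $Q_1$ preserves the $\ell_1$ norm of nonnegative vectors and never increases the $\ell_2$ norm. Iterating from $\mathbf 1_A$ gives
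$$\|Q\mathbf 1_A\|_2^2\le\max\big\{e^{-t\varepsilon^2/(128\Delta^2)}|A|,\ 4|A|^2/K\big\},$$
which implies (2). In particular, every entry of $Q$ is at most $\eta$.

**(3) Random candidates.** At each node of $W$ create $B$ *candidates* with that node as root. Each candidate has three numbered *legs*, which are $t$-step $Q_1$-walks from its root. All legs are independent. We discard three kinds of candidates.

A candidate is *degenerate* if the endpoint of one of its legs lies on another of its legs. This has probability at most $6(t+1)\eta\le0.01$.

A candidate is *crowded* if its legs meet the legs of more than $\lambda-1$ other candidates. Its legs contain at most $3(t+1)$ nodes. Since $Q_1$ is doubly stochastic, the other legs visit each node at most $3B(t+1)$ times in expectation. By Markov's inequality, a candidate is crowded with probability at most $0.1$.

A *collision* is a pair of distinct legs with the same endpoint. A *tangle* is a set of $k\le L$ candidates together with at least $5k/4$ pairwise disjoint collisions among their legs, such that these collisions form a connected multigraph on the $k$ candidates. A candidate is *tangled* if it belongs to a tangle.

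Fix a candidate $c_0$. A tangle of size $k$ containing $c_0$ includes a spanning tree of $k-1$ collisions and $j=\lceil k/4\rceil$ further collisions. We bound the expected number of such structures. Two distinct legs with roots $v$ and $v'$ collide with probability $Q^2(v,v')$, and disjoint pairs collide independently.

- *Tree shapes.* Explore the tree breadth first from $c_0$. For each of the $3k$ legs, record either that it leads to no child, or which of the child's three legs it is paired with. This gives at most $4^{3k}=64^k$ shapes.
- *Tree collisions.* For every $v$, the sum of $Q^2(v,\mathrm{root}(c))$ over all candidates $c$ equals $B$. For a fixed shape, the probability of the tree collisions, summed over the choices of the other $k-1$ candidates, is therefore at most $B^{k-1}$.
- *Further collisions.* Fix the $k$ candidates, and let $A$ be their set of roots. By (2), the collision probabilities of all pairs of their legs have total
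$$\omega\le\tfrac12(3B)^2\|Q\mathbf 1_A\|_2^2\le\tfrac92B^2\eta^2k .$$
Summed over all choices of $j$ further disjoint pairs, the probability that they all collide is at most
$$\frac{\omega^j}{j!}\le\Big(\frac{e\omega}j\Big)^j\le(7B\eta)^{2j}\le(7B\eta)^{k/2}.$$

Since $64B\sqrt{7B\eta}<0.017$, the candidate $c_0$ is tangled with probability at most $\sum_{k\ge1}0.017^k<0.02$.

We can therefore fix the walks so that at least half of the candidates survive. This leaves at least $B\varepsilon n/4$ survivors.

**(4) From survivors to tripods.** The terminals of a survivor are the endpoints of its legs. Its relays are the nodes that a leg visits before first reaching its own endpoint. Since the survivor is not degenerate, this is a $t$-tripod. Property (T2) holds because survivors lie in $W$ and are not crowded.

Suppose a set $T$ of at most $L$ survivors has $|\mathrm{odd}(T)|<|T|/2$. At each node, pair up the legs of $T$ that end there, leaving at most one unpaired. This gives
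$$\frac{3|T|-|\mathrm{odd}(T)|}{2}>\frac{5|T|}4$$
disjoint collisions. Some connected component of the resulting multigraph is then a tangle, a contradiction. So (T3) holds.

**(5) Separating terminals from relays.** Put each node into $Y$ independently with probability $\rho$. Call a survivor *clean* if its terminals lie in $Y$ and its relays do not. This has probability at least $\rho^3(1-\rho)^{3t}\ge\rho^3/2$.

Conditioned on this event, $\mathbb E|Y|\le3+\rho n\le n/40$, so $|Y|\le n/20$ with probability at least $\frac12$. Hence
$$\mathbb E\big[\#\{\text{clean survivors}\}\cdot\mathbf 1_{|Y|\le n/20}\big]\ge\frac{B\varepsilon n}4\cdot\frac{\rho^3}4\ge100n .$$
Some $Y$ with $|Y|\le n/20$ therefore has at least $100n$ clean survivors. Let $F$ consist of exactly $100n$ of them. Then (T1) holds, and (T2) and (T3) pass to subfamilies. ∎

### A.2 Proof of Lemma 3.2

Let $\chi=(3t+3)(\Delta+1)\lambda$. By (T2), the tripods can be colored greedily with $\chi$ colors so that tripods of equal color are disjoint and non-adjacent. Number the nodes of each tripod with distinct *positions* in $\{1,\dots,3t+3\}$, giving the terminals positions $1,2,3$.

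**Features.** For each color $i$, a node $v$ stores:

- a bit $m_i(v)$ saying whether it lies in a tripod of color $i$;
- a one-hot vector $(g_{i,j}(v))_j$ giving its position there, or zero if $m_i(v)=0$;
- a bit saying whether it is the root of that tripod $c$, and if so, the bit $y_c$ and the indicator vector of the relay positions of $c$.

**Network.** Each of the first $t$ layers keeps the other features and updates
$$g_{i,j}(v)\leftarrow\min\Big\{m_i(v),\ g_{i,j}(v)+\sum_{w\in N(v)}g_{i,j}(w)\Big\}.$$
Run these layers on $G[U]$. By the coloring, a signal never leaves its tripod. So the root of $c$ receives signal $j$ only if the node of $c$ in position $j$ lies in $U$. If all relays of $c$ lie in $U$, the converse also holds, by the path condition for tripods.

Say that $c$ *fires* in $U$ if all its relays lie in $U$ and the number of its terminals outside $U$ is congruent to $y_c$ modulo 2. We have just shown that the root can decide this from its state. The last layer outputs the number of firing tripods rooted at $v$, divided by $\chi$. Minima and Boolean circuits are computed exactly by ReLU networks, so the network has polynomial size. It gives
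$$\Phi(U)=\#\{c\in F: c\text{ fires in }U\}/\chi .$$
The head returns $l$ exactly when $\mu<80/\chi$. Let $\mathcal C^*=(l,[0,\frac1{10}],1/\chi,1)$.

**Properties.** Deleting a node affects at most $\lambda\le\chi$ tripods, so $X_y$ is $1$-smooth.

1. If $S$ is an explanation, then $|V\setminus S|\ge0.9n$ and $\mu(V\setminus S)\ge80/\chi$. So at least $72n=0.72m$ tripods fire in $V\setminus S$. Each of them satisfies $(H\mathbf 1_{S\cap Y})_c=y_c$.
2. Exactly $m\cdot\mathrm{val}(y,0)\le60n$ tripods fire in $V$, so $\mu(V)\le60/\chi$.
3. Let $S\subseteq Y$ be the support of $z$. It contains no relay, so $\Phi(S)=0$ and at least $90n$ tripods fire in $V\setminus S$. Thus $\mu(V\setminus S)\ge90/\chi$. Comparing with $V$ gives $\lambda|S|\ge30n$, so $1/\chi\le|S|/n\le\frac1{20}\le\frac1{10}-1/\chi$. Hence $S$ is an explanation with margin $1/\chi$. ∎

### A.3 Proof of Theorem 3.3

Write $\kappa=\kappa(G,\varepsilon)$ and let $\beta=132\beta_0\lambda$. Both claims are trivial if $\kappa\le\beta$. Otherwise Lemma 3.1 applies, with $L\ge\kappa/(2\beta_0)$. We use two facts.

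**(F1)** For uniform $z\in\mathbb F_2^Y$, any $L$ coordinates of $Hz$ are independent and uniform. Indeed, by (T3), any $L$ rows of $H$ are linearly independent.

**(F2)** Suppose that $m_0$ coordinates of $y$ are fixed and the others are independent and uniform. Then
$$\max_x\mathrm{val}(y,x)\le0.6+\frac{m_0}{2m}$$
except with probability $e^{-n}$. Indeed, for each $x$, Hoeffding's inequality bounds the failure probability by $e^{-2m/100}=e^{-2n}$, and there are at most $2^n$ vectors $x$.

**Reduction to moments.** Let $y=Hz$ with $z$ uniform. By (F1) and Chebyshev's inequality, $\mathrm{val}(y,0)\le0.6$ except with probability $25/m$. So $X_y$ is admissible with probability at least $0.99$. By averaging, some deterministic $(r,q)$-scheme explains $X_y$ with probability at least $\frac14$. Fix this scheme.

For a summary $\sigma$ and any $y\in\mathbb F_2^F$, let $x_\sigma(y)$ be the indicator vector of $S_\sigma(X_y)\cap Y$, and let $\xi_\sigma=\mathrm{val}(y,x_\sigma(y))$. The *test* of a tripod $c$ checks whether $(Hx_\sigma(y))_c=y_c$. A node stores at most $\lambda$ bits of $y$, so a test is a decision tree that reads at most
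$$h=3\lambda q+1\le3\lambda(q+1)$$
bits of $y$. As in [13], $\mathbb E\,\xi_\sigma^J$ is the probability that the tests of $J$ independent uniform tripods all pass.

Suppose that $\mathbb E\,\xi_\sigma^J\le2\cdot0.65^J$ for every $\sigma$. Lemma 3.2(1), Markov's inequality and a union bound then give $\frac14\le2^{r+1}(0.65/0.72)^J$. So $J\le7(r+3)$, and hence
$$J+1\le22(r+1).\tag{3}$$

**Part 1.** Let $J=\lfloor L/h\rfloor$. The $J$ tests together read at most $L$ bits. By (F1), they all pass with the same probability as for uniform $y$. By (F2) and $J\le n$, this probability is at most $0.6^J+e^{-n}\le2\cdot0.65^J$. Now (3) gives $L\le22(r+1)h$. Therefore $\kappa\le\beta(r+1)(q+1)$.

**Part 2.** The hypothesis gives $h\le L$. Put
$$e_0=\log_{7/6}(3\lambda),\qquad J=\Big\lfloor\frac{4n}{3\lambda h^{1+e_0}}\Big\rfloor .$$
Fix $\sigma$ and run $J$ random tests one after another. Whenever a test reads $y_c$, reveal $z$ at the three terminals of $c$. This conditioning is in the spirit of presampling [6, 22]. We show that each test passes with probability at most $0.65$, given everything revealed before it.

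Fix such a history, and let $R$ be the set of revealed nodes. Then $|R|\le3hJ$, and $z$ is uniform outside $R$. Call a tripod *near* if it belongs to some $T\subseteq F$ with $|T|\le h$ and $\mathrm{odd}(T)\subseteq R$. Call it *far* otherwise.

*Few tripods are near.* Say that two tripods are adjacent if they share a terminal. Closed neighborhoods then have at most $3\lambda$ members. Let $c$ be near, with witness $T$, and let $T_i$ consist of the members of $T$ within distance $i$ of $c$.

Suppose that no member of $T_i$ has a terminal in $R$. Then no node of $\mathrm{odd}(T_i)$ lies in $\mathrm{odd}(T)$, so each such node is a terminal of some member of $T_{i+1}\setminus T_i$. By (T3),
$$3(|T_{i+1}|-|T_i|)\ge|T_i|/2,\qquad\text{so}\qquad|T_{i+1}|\ge\tfrac76|T_i| .$$
Since $|T_0|=1$ and $|T|\le h$, this cannot hold for all integers $0\le i\le\log_{7/6}h$. So $c$ is within distance $\log_{7/6}h$ of a tripod with a terminal in $R$. The number of near tripods is therefore at most
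$$|R|\,\lambda\,(3\lambda)^{\log_{7/6}h}\le3J\lambda h^{1+e_0}\le4n=m/25 .$$

*Far bits look uniform.* Let $y'$ be $y$ with its far coordinates replaced by fresh uniform bits. Consider $T\subseteq F$ with $|T|\le h$.

- If all members of $T$ are near, then $y$ and $y'$ have the same parity on $T$.
- Otherwise the parity of $y'$ on $T$ is unbiased. So is that of $y$, because it equals $\sum_{v\in\mathrm{odd}(T)}z_v$ and $\mathrm{odd}(T)\not\subseteq R$.

By Fourier inversion, $y$ and $y'$ have the same distribution on any $h$ coordinates. Every test therefore passes with the same probability on $y$ as on $y'$. Averaging over the next tripod, and applying (F2) for each value of $z$, this probability is
$$\mathbb E\,\mathrm{val}(y',x_\sigma(y'))\le0.62+e^{-n}\le0.65 .$$

It follows that $\mathbb E\,\xi_\sigma^J\le0.65^J$, and (3) gives $r+1\ge n/(17\lambda h^{1+e_0})$. Since $h\le(q+2)^{1+\log_2(3\lambda)}$, the denominator is at most $(q+2)^\zeta$ with $\zeta=O(\log^2\lambda)=O(\log^2(d/\varepsilon))$. ∎

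### A.4 Proof of Lemma 4.2

For a large piece $P$, choose a grid vector $g$ within $\tau$ of $w(P,S^*\cap P)/n$. The subset $T$ chosen by $P$ then satisfies $\|w(P,T)-w(P,S^*\cap P)\|_\infty\le2\tau n$. There are fewer than $1/\delta$ large pieces, so their total contribution to the error is at most $2\tau/\delta\le\alpha/2$.

Process the batches in order, starting from $e_0=0$. Let batch $j$ have $\nu_jn$ nodes, so $\nu_j\le2\delta$ and $\sum_j\nu_j\le1$. Give it a grid vector $g_j$ within $\tau$ of $e_{j-1}$. Let $T_P$ be the resulting choices, and put
$$x_j=\frac1n\sum_{P\text{ in batch }j}\big(w(P,T_P)-w(P,S^*\cap P)\big),\qquad e_j=e_{j-1}+x_j .$$
We have $\|x_j\|_\infty\le2\nu_j$. Hence every $e_j$ lies in $[-2,2]^{D'}$, and the required grid vectors exist.

Each piece minimizes its price, so $\langle g_j,x_j\rangle\le0$. This gives $\langle e_{j-1},x_j\rangle\le2\tau D'\nu_j$, and therefore
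$$\|e_j\|_2^2-\|e_{j-1}\|_2^2\le4\tau D'\nu_j+4D'\nu_j^2\le12D'\delta\,\nu_j .$$
Summing over $j$, the batches contribute an error of norm at most $\sqrt{12D'\delta}=\alpha/2$. ∎

### A.5 Proof of Theorem 5.1(2)

We may assume that $\kappa>\beta$, so Lemma 3.1 applies. Let $y=Hz+\nu$, where $z$ is uniform and the bits of $\nu$ equal 1 independently with probability $\frac1{20}$. Let $y^{\mathrm u}$ be uniform in $\mathbb F_2^F$.

The bits of $y$ are uniform and pairwise independent, so $\mathrm{val}(y,0)\le0.6$ except with probability $25/m$. By Hoeffding's inequality, $\mathrm{val}(y,z)\ge0.9$ except with probability $e^{-n/2}$. So $X_y$ is admissible with probability at least $0.99$. By (F2) and Lemma 3.2, with probability at least $0.99$ the input $X_{y^{\mathrm u}}$ has label $l$ and no explanation. The acceptance probabilities on the two distributions therefore differ by at least $0.3$. Fix the algorithm's random bits so that this remains true.

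**One pass.** The following argument is due to Forbes and Kelley [9], and we include it for completeness. Let $j=\lfloor L/2\rfloor$. Let $g:\{0,1\}^m\to\{0,1\}$ be computed by a program that reads the bits once, in a fixed order, with at most $w$ states at each step. Then
$$|\mathbb E\,g(y)-\mathbb E\,g(y^{\mathrm u})|\le mw\cdot0.9^{\,j}.\tag{4}$$

To see this, let $I_{i,a}$ indicate that the first $i$ bits lead to state $a$. Let $C_{i,a}$ indicate that the remaining bits lead from $a$ to acceptance. Let $I'_{i,a}$ be the part of the Fourier expansion of $I_{i,a}$ on sets of size $j$ whose largest element is $i$. Grouping the Fourier sets of size at least $j$ by their $j$-th smallest element gives
$$g=g_{<j}+\sum_{i,a}I'_{i,a}C_{i,a},$$
where $g_{<j}$ is the part of degree below $j$. By (F1), $\mathbb E\,g_{<j}(y)=\mathbb E\,g(y^{\mathrm u})$.

In each product the two factors depend on disjoint bits. Averaging over $\nu$ multiplies the first factor by $0.9^j$ and leaves the second in $[0,1]$. Finally, by (F1) and Parseval's identity,
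$$\mathbb E|I'_{i,a}(Hz)|\le\big(\mathbb E\,I'_{i,a}(Hz)^2\big)^{1/2}\le1 .$$
Summing over the at most $mw$ pairs $(i,a)$ proves (4).

**Several passes.** There are at most $2^{ps}$ sequences of memory contents at the ends of the $p$ passes. A given sequence can be checked in one pass, by simulating all passes in parallel and buffering the at most $\lambda$ bits of $y$ stored at the current node. The acceptance function is thus a sum of at most $2^{ps}$ programs, each with $2^{ps+\lambda}$ states. By (4),
$$0.3\le100n\cdot2^{2ps+\lambda}\cdot0.9^{\lfloor L/2\rfloor}.$$
Taking logarithms and using $\lfloor L/2\rfloor\ge L/3$ gives $L\le20(\lambda+11)(ps+\log_2n)$. Since $L\ge\kappa/(2\beta_0)$ and $40(\lambda+11)\le132\lambda$, we conclude that $ps+\log_2n\ge\kappa/\beta$. ∎
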